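# Recognising point patterns of extremes under an unknown log-concave model: the trade-off between pattern size and training size

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-class classifier for point patterns sees $n$ examples of normal behaviour in $\mathbb R^d$. It must then decide whether a set of $k\le n$ new points is normal, or contains too many points from the low-density region of the normal class.

This article determines, up to logarithmic factors in the exponent, how much training data the task requires in the worst case when $d$ is large. The normal density is an unknown mixture of a fixed number of log-concave densities. In an abnormal pattern, a fixed fraction of the points comes from a tail region of fixed probability, on which the density is below its median by a fixed factor.

The answer depends on the product $\log n\cdot\log k$. If $\log n\cdot\log(2k)\le cd$, no classifier is appreciably better than guessing. If $k\ge C$ and $\log n\cdot\log k\ge Cd\log^2d$, a classifier trained without abnormal examples has small error. No efficient algorithm is claimed.

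The same arguments show that the number of uniform random points needed to estimate the volume of a convex body within a fixed factor lies between $\exp(c\sqrt d)$ and $\exp(C\sqrt d\log d)$.

**Keywords:** novelty detection; point patterns; log-concave densities; max-stable processes; sample complexity

## 1. Introduction

In novelty detection, examples of normal behaviour are plentiful and examples of failure are scarce. An observation is therefore usually called extreme when the density $p$ of the normal class is small there. Often the object to be classified is a whole point pattern $S=\{\mathbf x_1,\dots,\mathbf x_k\}\subset\mathbb R^d$, such as the measurements recorded during one movement of a patient.

Luca, Clifton and Vanrumste (2016) classify such patterns by applying extreme value theory (EVT) to $Z=-\log p(X)$. They combine the number, the mean and the maximum of the exceedances of $Z$ over a threshold. Their method rests on two ideas: pooling the points of a pattern improves the decision, and passing to $Z$ gives a univariate problem in any dimension. Their theorems take $p$ as given, whereas in practice it is estimated from $n$ training points.

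This leaves a basic question open. Density estimation in high dimension needs enormous samples, but a decision about a pattern requires neither the density nor the identity of the extreme points. How much normal data does the decision itself need, and how much is saved by having a pattern in place of a point?

The question is answered here for mixtures of a fixed number of log-concave densities, which include Gaussian mixtures of fixed order. In the model of Section 3.1, with $k\le n$ and a fixed density gap between the tail region and the median, the boundary of feasibility is

$$\log n\cdot\log k\approx d,$$

up to a factor $O(\log^2 d)$. A single point requires $e^{cd}$ training examples. A pattern of size $\exp(d^s)$, with $0<s\le\frac12$, requires $\exp(d^{1-s+o(1)})$. Pooling therefore reduces the exponent, but cannot make the worst case polynomial, even for densities that satisfy the EVT hypothesis of Luca et al. (2016).

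The classifier that achieves this does not look for extremes. It learns a few sets of high density, each carrying a very small share of the probability, and detects that an abnormal pattern has too few points in them.

Section 2 reviews related work and background. Section 3 gives the classifier and the main theorems. Section 4 draws consequences, including one for the volume of convex bodies. Proofs are in Appendix A.

## 2. Related work and background

Earlier work is discussed first, followed by the standard results used in the proofs.

### 2.1 Related work

EVT was applied to density values by Clifton et al. (2011), extended to several features of a pattern by Luca et al. (2016), and studied further by Hyndman and Frazier (2026). These works calibrate scores computed from a density model.

Estimating the low-density region is the subject of the literature on minimum volume sets, level sets and anomaly ranking (Polonik, 1997; Scott and Nowak, 2006; Rigollet and Vert, 2009; Goix et al., 2015). Comparing empirical mass with volume over a class of sets is taken from that literature. There the class must approximate the level sets. Here it need only contain small subsets of them.

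De et al. (2023) show that $O(d)$ points detect the removal of a fixed amount of mass from a *known* Gaussian distribution by a convex truncation. Gerber and Polyanskiy (2022) study the trade-off between training and test sample sizes when examples of *both* classes are available. Their conditions involve the product of the sample sizes, rather than of their logarithms.

Learning a convex set requires $\exp(c\sqrt d)$ examples, both from labelled Gaussian data (Klivans et al., 2008) and from uniform points (Goyal and Rademacher, 2009). Such bounds do not decide whether a test is possible. Bizeul and Klartag (2025) use polynomial approximation for regression under log-concave designs. Below, the object approximated is a transport map.

The closest precursor of the lower bound is Eldan (2011). He proved that $\exp(d^\kappa)$ uniform points, for some small $\kappa>0$, do not determine the volume of a convex body. The strategy of using rotationally invariant random bodies with matching radial profiles is his, and related random polytopes appear in Nazarov (2003). The construction here uses a max-stable process to make the density value at a sample point almost independent of its position.

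### 2.2 Log-concavity, transport and uniform convergence

Write $|A|$ for volume, $\|\cdot\|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure or density on $\mathbb R^d$, and $G$ for a vector with law $\gamma$. The following facts are used.

**(F1)** An integrable log-concave function $f$ of positive mass is bounded, and at least half of its mass lies in $\{f\ge e^{-2d}\sup f\}$. This is Markov's inequality applied to the bound $\mathbb E\log(\sup f/f(X))\le d$, where $X$ has density proportional to $f$ (Bobkov and Madiman, 2011).

**(F2)** Every convex body has an affine image lying between the centred balls of radii $1$ and $d$. The cosine of the angle between two independent uniform directions exceeds $\frac12$ with probability at most $e^{-d/8}$ (Ball, 1997).

**(F3)** For each convex body $K$ there is a convex function $\varphi$ on $\mathbb R^d$ such that $\nabla\varphi(G)$ is uniform on $K$. The absolutely continuous part $D^2_a\varphi$ of its distributional Hessian satisfies $\det D_a^2\varphi=|K|\gamma$ almost everywhere (Brenier, 1991; McCann, 1997).

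**(F4)** Let $\mathcal A$ be a countable class of sets with Vapnik–Chervonenkis dimension $\operatorname{vc}(\mathcal A)\geq1$. The empirical measure $P_n$ of $n$ independent points from any law $P$ satisfies

$$\mathbb E\sup_{A\in\mathcal A}|P_n(A)-P(A)|\le C\sqrt{\operatorname{vc}(\mathcal A)/n}$$

(Devroye and Lugosi, 2001). The unions of $l$ members of $\mathcal A$ form a class of dimension at most $Cl\log(2l)\operatorname{vc}(\mathcal A)$ (Blumer et al., 1989).

### 2.3 Poisson point processes and a max-stable field

Let $\Pi=\{(g_j,\mathbf a_j)\}$ be a Poisson point process on $(0,\infty)\times\mathbb R^d$ with intensity $\nu=\mathrm dg\otimes\gamma$. Put

$$w_{\mathbf x}(\mathbf a)=e^{\langle\mathbf a,\mathbf x\rangle-\|\mathbf x\|^2/2},\qquad \xi(\mathbf x)=\inf_j\frac{g_j}{w_{\mathbf x}(\mathbf a_j)}.$$

Then $1/\xi$ is the Gaussian storm process of Smith (1990), in the spectral form of de Haan (1984).

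For fixed $\mathbf x$, almost surely $\xi(\mathbf x)>u$ exactly when $\Pi$ has no point in

$$D(\mathbf x,u)=\{(g,\mathbf a):g\le u\,w_{\mathbf x}(\mathbf a)\}.$$

This set has $\nu$-measure $u$, so $\xi(\mathbf x)$ is standard exponential. The inequality $\min(s,t)\le\sqrt{st}$ and a Gaussian integral give

$$\nu\big(D(\mathbf x,u)\cap D(\mathbf x',u')\big)\le\sqrt{uu'}\,e^{-\|\mathbf x-\mathbf x'\|^2/8}.\tag{1}$$

Finally,

$$\log\xi(\mathbf x)=\tfrac12\|\mathbf x\|^2-W(\mathbf x),\qquad W(\mathbf x)=\sup_j\{\langle\mathbf a_j,\mathbf x\rangle-\log g_j\}.\tag{2}$$

The function $W$ is convex. Almost surely it is finite on $\mathbb Q^d$, and hence everywhere.

## 3. Learning from small regions of high density

Section 3.1 states the classification problem. Section 3.2 constructs the regions whose counts serve as features, and Section 3.3 builds the classifier. Section 3.4 gives the lower bound.

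### 3.1 Normal and abnormal patterns

Let $\mathcal L_{d,r}$ be the class of mixtures of at most $r$ log-concave densities on $\mathbb R^d$. For $p\in\mathcal L_{d,r}$ with law $P$, define the median density

$$\mu=\sup\{\tau:P(p\ge\tau)\ge\tfrac12\}.$$

Fix a contamination rate $\varepsilon\in(0,1]$, a tail probability $\alpha\in(0,\frac12)$ and a gap parameter $\theta\in(0,1]$. A law $Q$ is *abnormal* for $p$ if it has a density

$$q=(1-\varepsilon')p+\varepsilon'h,\qquad \varepsilon\le\varepsilon'\le1,\qquad h\le\alpha^{-1}p\,\mathbb I_{\{p<\theta\mu\}},\tag{3}$$

where $h$ is a probability density. The main example takes $h$ to be $p$ conditioned on a tail region $\{p<\tau\}$ of probability at least $\alpha$, with $\tau\le\theta\mu$. This formalises the synthetic experiment of Luca et al. (2016, Section 4.1). The choice $\theta=1$ imposes no gap.

A classifier $\psi$ sees $n$ independent training points from $P$ and an independent pattern of $k$ independent points. It outputs $1$ for "novel" and $0$ for "normal". The minimax risk is

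$$\mathcal R(n,k)=\inf_\psi\Big[\sup_p\,(P^{n}\otimes P^{k})(\psi=1)+\sup_{p,Q}\,(P^{n}\otimes Q^{k})(\psi=0)\Big],$$

where $p$ ranges over $\mathcal L_{d,r}$ and $Q$ over the laws that are abnormal for $p$.

### 3.2 Features from inner approximations

The first theorem provides one class of sets, of limited complexity, that nearly fits a set of prescribed relative volume inside every convex body.

**Theorem 1** *Let $8\le H\le d$, $0<\eta<1$ and $\ell=\log(d/\eta)$. There is a countable class $\mathcal A(H,\eta)$ of bounded Borel subsets of $\mathbb R^d$ with*

$$\log\operatorname{vc}(\mathcal A(H,\eta))\le C\,\frac{d\ell}{H}\,\log\Big(2+\frac H\ell\Big),\tag{4}$$

*where $C$ is absolute, such that every convex body $K$ admits a set $A\in\mathcal A(H,\eta)$ with*

$$|A|-\eta^{-1}|A\setminus K|\ge e^{-H}|K|.\tag{5}$$

*In particular, $|A\cap K|\ge e^{-H}|K|$ and $|A\setminus K|\le\eta|A|$.*

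The proof, in Appendix A.1, averages the transport map of (F3) over Gaussian noise for a time $t$. Convexity keeps the averaged map inside $K$. Concavity of $\log\det$ limits the loss of volume to $e^{2td}$. The averaged map is close to a polynomial of degree about $\ell/t$, and such polynomials can be enumerated.

Applying Theorem 1 to level sets gives regions of high density.

**Lemma 2** *Let $8\le H\le d$ and $0<\eta<\frac12$. Let $\mathcal B$ consist of the unions of $3d$ members of $\mathcal A(H,\eta/(3d))$, and put*

$$\beta=\frac{e^{-H}}{8r(1+r/\eta)^r}.$$

*For every $p\in\mathcal L_{d,r}$ and $\tau>0$ with $P(p\ge\tau)>0$, some $B\in\mathcal B$ satisfies*

$$P(B)\ge\beta\,P(p\ge\tau),\qquad P(B)\ge(1-\eta)^2\tau|B|.\tag{6}$$

*If $r=1$, one can also require $|B\cap\{p<\tau\}|\le\eta|B|$.*

### 3.3 The one-class classifier

Suppose $\theta<1$. Take $\mathcal B$ and $\beta$ from Lemma 2 with

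$$J=\Big\lceil\frac{28}{\alpha(1-\theta)}\Big\rceil,\qquad\eta=\frac1J,\qquad H=\min\Big\{d,\frac{\log k}{24J}\Big\}.$$

Let $P_n$ be the empirical measure of the training data.

1. *Training.* For $j=0,\dots,J-1$, consider the sets $B\in\mathcal B$ with $P_n(B)\ge\beta^{3j+1}/4$. Among them choose $\hat B_j$ to maximise $P_n(B)/|B|$ up to a factor $1-\eta$. Drop the index $j$ if no such choice exists.
2. *Classification.* Let $N_j$ count the points of $S$ in $\hat B_j$. Declare $S$ novel if $N_j\le(1-\varepsilon/4)\,kP_n(\hat B_j)$ for some $j$.

**Theorem 3** *Fix $r,\varepsilon,\alpha,\theta$ as in Section 3.1 and $\delta\in(0,1)$. There is a constant $C$, depending only on these, such that the following holds for $d\ge C$ and $C\le k\le n$.*

*(i) If $\theta<1$ and*

$$\log n\cdot\log k\ \ge\ C\,d\log d\cdot\log\Big(2+\frac{\log k}{\log d}\Big),\tag{7}$$

*then the classifier above has risk at most $\delta$. In particular, a condition $\log n\cdot\log k\ge C'd\log^2d$ suffices.*

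*(ii) If $r=1$ and $k\ge\exp(C\sqrt d\log d)$, then $\mathcal R(n,k)\le\delta$, also when $\theta=1$.*

The proof is in Appendix A.3. Its bound on the false-alarm probability holds for every normal density. The shape assumption is needed only for detection.

### 3.4 A limit for every classifier

**Theorem 4** *Fix $\alpha\in(0,\frac12)$, $\theta\in(0,1]$ and $\delta\in(0,1)$. There are $c>0$ and $d_0$, depending only on these, such that for $d\ge d_0$ and $1\le k\le n$,*

$$\log n\cdot\log(2k)\le cd\quad\Longrightarrow\quad\mathcal R(n,k)\ge1-\delta\tag{8}$$

*for every $r\geq1$ and $\varepsilon\in(0,1]$. This remains true under both of the following restrictions:*

*(a) $p$ is log-concave, and $P(-\log p>z)\sim c_1e^{-c_2z}$ as $z\to\infty$, for some $c_1,c_2>0$ depending on $p$;*

*(b) every point of an abnormal pattern is drawn from $P(\,\cdot\mid p<\tau)$, where $\tau\le\theta\mu$ and $\alpha\le P(p<\tau)\le2\alpha$.*

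Restriction (a) implies the exponential limit for excesses assumed by Luca et al. (2016). Under (b), a classifier that knew $p$ and $\tau$ would have risk at most $2\alpha$ from one point. The difficulty thus comes entirely from learning the normal class.

The proof is in Appendix A.4. The density is built from the excess of the field $\xi$ over a radial threshold. Since the exponential distribution is memoryless, this excess says nothing about position. Log-concavity forces a correction near the centre, but a sample point meets that correction with probability only about $\exp(-cd/\log n)$.

## 4. Consequences

### 4.1 The size of the training set

Fix the parameters of Section 3.1. Let $n^*(k)$ be the least $n\ge k$ with $\mathcal R(n,k)\le\frac13$. Substitution in Theorems 3 and 4 gives the following.

**Corollary 5** *As $d\to\infty$:*

*(i) If $\theta<1$ and $k=\lceil\exp(d^s)\rceil$ with $0<s\le\frac12$, then $\log n^*(k)=d^{1-s+o(1)}$.*

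*(ii) If $\theta<1$, then for each $a>0$ there is an integer $\kappa$ such that $n^*(d^\kappa)\le e^{ad}$ for large $d$. In contrast, for single points the risk exceeds $0.99$ whenever $n\le e^{cd}$, for a fixed $c>0$.*

*(iii) If $r=1$ and $\theta\le1$, the least $n$ with $\mathcal R(n,n)\le\frac13$ lies between $\exp(c\sqrt d)$ and $\exp(C\sqrt d\log d)$.*

### 4.2 The volume of a convex body

If the normal class is uniform on a convex body $K$, its only nonzero density value is $1/|K|$. The two constructions then determine the exponent in the problem of Eldan (2011).

**Corollary 6** *Fix $\Gamma>1$ and let $d$ be sufficiently large. From $\exp(C_\Gamma\sqrt d\log d)$ independent uniform points of an arbitrary convex body in $\mathbb R^d$, its volume can be estimated within a factor $\Gamma$ with probability at least $\frac23$. No estimator achieves this for all convex bodies from at most $\exp(\sqrt d/40)$ points.*

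The proof is in Appendix A.5. I am not aware of an earlier subexponential upper bound for this problem.

## 5. Conclusion

For mixtures of a fixed number of log-concave densities, a fixed density gap and $k\le n$, patterns of extremes become recognisable when $\log n\cdot\log k$ reaches $d$, up to logarithmic factors. A pattern can therefore be recognised from far less training data than any one of its points. However, passing to the scalar $-\log p(X)$ does not remove the dimension from the problem when $p$ must be learned.

These are worst-case statements, and parametric models can be much easier. The classifier searches a very large class of sets and is not a practical algorithm. The logarithmic gap between (7) and (8), the full trade-off for $\theta=1$, and the range $k>n$ are not settled here.

## Appendix A. Proofs

The values of $c$ and $C$ may change from line to line.

### A.1 Proof of Theorem 1

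**Proof** The class is defined first. Put

$$t=\frac{H-4}{2d},\qquad m=\Big\lceil t^{-1}\log\frac{8d^4}{\eta}\Big\rceil,\qquad M=\binom{d+m}{m},\qquad s=\frac1{2d^2}.$$

The polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $m$ form a subspace of $L^2(\gamma;\mathbb R^d)$ of dimension $dM$. Its ball of radius $d$ has an $\eta/(8d^3)$-net $\mathcal N$ with at most $(1+16d^4/\eta)^{dM}$ elements.

Partition $[-2d,2d)^d$ into $(8d^3)^d$ half-open cubes $\Delta$ of side $s$. For $F\in\mathcal N$ and $u\ge0$, define

$$A_{F,u}=\bigcup\{\Delta:\mathbb P(F(G)\in\Delta)>u\}.$$

These sets form a finite class $\mathcal A_0$, with at most $(8d^3)^d+1$ members for each $F$. Let $\mathcal A(H,\eta)$ consist of their preimages under invertible affine maps with rational coefficients.

*Complexity.* Fix $v$ points. The cubes containing their images under an affine map are determined by the signs of $vd(8d^3+1)$ affine functions of the $d^2+d$ coefficients of the map. Any $L$ affine functions on $\mathbb R^D$ have at most $(2L+1)^D$ sign patterns. If the points are shattered, then

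$$2^v\le\#\mathcal A_0\cdot(19vd^4)^{d^2+d},$$

which gives $v\le Cd^2M\ell$. Since $H/(4d)\le t\le H/(2d)$, we have $m\le Cd\ell/H$ and $d/m\le H/\ell$. The bound $\log M\le m(1+\log(1+d/m))$ now gives (4).

*Averaging the transport map.* It suffices to prove (5), with strict inequality, for one affine image of $K$ and some $A\in\mathcal A_0$. Indeed, a strict inequality survives a small perturbation of the affine map to a rational one.

By (F2), assume $K=(1+1/d)K_0$, where $K_0$ lies between the centred balls of radii $1$ and $d$. Then $K$ contains the $1/d$-neighbourhood of $K_0$, and $|K|\le e|K_0|$.

Take $\varphi$ from (F3) for $K_0$, and set

$$T(\mathbf x)=\mathbb E\,\nabla\varphi(G_{\mathbf x}),\qquad G_{\mathbf x}=e^{-t}\mathbf x+\sqrt{1-e^{-2t}}\,G.$$

The map $T$ is smooth, and takes values in $K_0$ by convexity. The singular part of the Hessian of $\varphi$ is positive semidefinite, so the symmetric matrix $DT$ satisfies

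$$DT(\mathbf x)\succeq e^{-t}\,\mathbb E\,D_a^2\varphi(G_{\mathbf x})\succ0.$$

In particular, $T$ is injective. Jensen's inequality for $\log\det$ and (F3) give

$$\begin{aligned}
\log\det DT(\mathbf x)&\ge-td+\log|K_0|+\mathbb E\log\gamma(G_{\mathbf x})\\
&=-td+\log|K_0|+\log\gamma(\mathbf x)+\tfrac12(1-e^{-2t})(\|\mathbf x\|^2-d)\\
&\ge-2td+\log|K_0|+\log\gamma(\mathbf x).
\end{aligned}$$

By change of variables,

$$T(G)\ \text{has a density bounded by}\ e^{2td}/|K_0|.\tag{9}$$

*Passing to a polynomial.* The averaging multiplies the Hermite component of degree $j$ of $\nabla\varphi$ by $e^{-jt}$. Since $\|\nabla\varphi\|\le d$, truncating $T$ at degree $m$ costs at most $de^{-mt}\le\eta/(8d^3)$ in $L^2(\gamma)$. Hence some $F\in\mathcal N$ is within $\eta/(4d^3)$ of $T$. By Markov's inequality, the event

$$\mathcal E=\{\|F(G)-T(G)\|\le s/d\}$$

has probability at least $1-\eta/4$.

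Write $\pi_\Delta=\mathbb P(F(G)\in\Delta)$. On $\mathcal E$, the point $F(G)$ belongs to a cube contained in $K$, because $s/d+s\sqrt d\le1/d$. Also, by (9),

$$\mathbb P(F(G)\in\Delta,\ \mathcal E)\le\frac{e^{2td}(s+2s/d)^d}{|K_0|}\le\frac{e^{2td+3}s^d}{|K|}=:u_0.$$

It follows that

$$\int_0^{u_0}|A_{F,u}|\,\mathrm du=s^d\sum_\Delta\min(\pi_\Delta,u_0)\ge s^d\,\mathbb P(\mathcal E)\ge\tfrac34s^d,$$

$$\int_0^{u_0}|A_{F,u}\setminus K|\,\mathrm du\le s^d\sum_{\Delta\not\subset K}\pi_\Delta\le\tfrac\eta4s^d.$$

For some $u$, therefore,

$$|A_{F,u}|-\eta^{-1}|A_{F,u}\setminus K|\ge\frac{s^d}{2u_0}=\tfrac12e^{1-H}|K|>e^{-H}|K|.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

**Proof** Write $p=p_1+\dots+p_r$, with the mixture weights absorbed into the log-concave functions $p_i$. If $p(\mathbf x)\ge\tau$, round each $\min(p_i(\mathbf x),\tau)$ down to a multiple $t_i$ of $\eta\tau/r$. Then $\sum_it_i\ge(1-\eta)\tau$.

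Thus $\{p\ge\tau\}$ is covered by at most $(1+r/\eta)^r$ convex sets $\bigcap_i\{p_i\ge t_i\}$, each contained in $\{p\ge(1-\eta)\tau\}$. For one such set $L$ and one index $i$, the log-concave function $f=p_i\mathbb I_L$ satisfies

$$\int f\ge\frac{P(p\ge\tau)}{r(1+r/\eta)^r}.$$

When $r=1$, take $L=\{p\ge\tau\}$ instead.

For $1\le l\le3d$, put $s_l=2^{-l}\sup f$ and $L_l=\{f\ge s_l\}$. These are bounded convex subsets of $L$ of positive volume. Apply Theorem 1 to their closures, with accuracy $\eta/(3d)$, to obtain sets $A_l$. Let $B=\bigcup_lA_l$.

Then $|B\setminus L|\le\sum_l|A_l\setminus L_l|\le\eta|B|$. This gives the second inequality of (6) and the assertion for $r=1$.

The function $\sum_ls_l\mathbb I_{L_l}$ is at most $2f$ everywhere and at least $f/2$ on $L_{3d}$. Since $2^{-3d}<e^{-2d}$, fact (F1) gives

$$P(B)\ge\int_Bf\ge\frac12\sum_ls_l|A_l\cap L_l|\ge\frac{e^{-H}}2\sum_ls_l|L_l|\ge\frac{e^{-H}}8\int f.$$

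This is the first inequality of (6). ∎

### A.3 Proof of Theorem 3

**Proof** Write $\mathcal T=\{p<\theta\mu\}$. By (3), every abnormal $Q$ satisfies

$$P(B\cap\mathcal T)\le\tfrac\alpha2P(B)\quad\Longrightarrow\quad Q(B)\le(1-\tfrac\varepsilon2)P(B).\tag{10}$$

(i) Take $d$ and $k$ large enough that $H\ge8$ and $8\beta^2\le\min(\eta,\varepsilon/16)$.

*Accuracy of the training step.* If $H<d$, then (4), (F4) and (7) give $\operatorname{vc}(\mathcal B)\le\sqrt n$. If $H=d$, the same holds for large $d$, because $\log\operatorname{vc}(\mathcal B)\le C\log^2d$ and $\log n\ge d$.

The choice of $H$ gives $\beta^{3J}\ge ck^{-1/8}\ge cn^{-1/8}$. By (F4), with probability at least $1-Cn^{-1/8}$,

$$\sup_{B\in\mathcal B}|P_n(B)-P(B)|\le\eta\beta^{3J}.\tag{11}$$

Condition on training data satisfying (11). Every set $B$ admitted at stage $j$ then satisfies

$$P(B)\ge\beta^{3j+1}/8\ge\beta^{3J},\qquad\Big|\frac{P_n(B)}{P(B)}-1\Big|\le\min\Big(\eta,\frac\varepsilon{16}\Big).\tag{12}$$

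*One learned set nearly avoids $\mathcal T$.* For $0\le j\le J$, define

$$\tau_j=\sup\{\tau:P(p\ge\tau)\ge\beta^{3j}/2\}.$$

Then $\mu=\tau_0\le\dots\le\tau_J<\infty$, and $P(p>\tau_j)\le\beta^{3j}/2\le P(p\ge\tau_j)$.

The set supplied by Lemma 2 at level $\tau_j$ is admitted at stage $j$. The ratios being maximised are bounded, by (12) and the boundedness of $p$. So $\hat B_j$ exists, and (6) and (12) give

$$P(\hat B_j)\ge(1-\eta)^5\tau_j|\hat B_j|\ge(1-5\eta)\tau_j|\hat B_j|.\tag{13}$$

Let $z_j=|\hat B_j\cap\mathcal T|/|\hat B_j|$. Splitting $\hat B_j$ according to the value of $p$ gives

$$P(\hat B_j)\le\big(\theta\mu z_j+\tau_{j+1}(1-z_j)\big)|\hat B_j|+P(p>\tau_{j+1}).$$

The last term is at most $\beta^{3j+3}/2\le\eta P(\hat B_j)$. Using (13) and $\mu\le\tau_{j+1}$, we obtain

$$(1-6\eta)\tau_j\le\tau_{j+1}\big(1-(1-\theta)z_j\big).$$

Hence $(1-\theta)z_j\le6\eta+1-\tau_j/\tau_{j+1}$. A second use of (13) yields

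$$\frac{P(\hat B_j\cap\mathcal T)}{P(\hat B_j)}\le\frac{2\mu z_j}{\tau_j}\le\frac2{1-\theta}\Big(6\eta+\frac\mu{\tau_j}-\frac\mu{\tau_{j+1}}\Big).$$

The differences $\mu/\tau_j-\mu/\tau_{j+1}$ sum to at most $1$. For some $j^*<J$, the right side is therefore at most $14/(J(1-\theta))\le\alpha/2$. Thus (10) applies to $\hat B_{j^*}$.

*Error probabilities.* For a normal pattern, $N_j$ is binomial with mean $kP(\hat B_j)$. For an abnormal pattern, $N_{j^*}$ is binomial with mean at most $(1-\varepsilon/2)kP(\hat B_{j^*})$.

By (12), either kind of error requires one of these counts to differ from its mean by at least $\varepsilon kP(\hat B_j)/8$. Its variance is at most $kP(\hat B_j)$. Chebyshev's inequality bounds each conditional error probability by

$$\frac{64J}{\varepsilon^2k\beta^{3J}}\le Ck^{-7/8}.$$

The risk is thus at most $\delta$ when $k$ exceeds a large enough constant.

For the last assertion of (i), note that the right side of (7) is $O(d\log^2d)$ when $\log k\le d$. When $\log k>d$, condition (7) follows from $n\ge k$ for large $d$.

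(ii) Take $\eta=\alpha/4$ and $H=\sqrt d\log d$. Then both $\log\operatorname{vc}(\mathcal B)$ and $\log(1/\beta)$ are $O(\sqrt d\log d)$.

Lemma 2 at level $\mu$ gives a set $B$ with $P(B)\ge\beta/2$ and

$$P(B\cap\mathcal T)\le\mu\eta|B|\le\eta(1-\eta)^{-2}P(B)\le\tfrac\alpha2P(B).$$

By (10), $P(B)-Q(B)\ge\varepsilon\beta/4$ for every abnormal $Q$.

Declare the pattern novel if its empirical measure differs from $P_n$ by more than $\varepsilon\beta/8$ on some member of $\mathcal B$. This decision is correct whenever both empirical measures are uniformly within $\varepsilon\beta/20$ of their laws. By (F4), that event has probability at least $1-\delta/2$ when $n\ge k\ge\exp(C\sqrt d\log d)$. ∎

### A.4 Proof of Theorem 4

Fix $b\ge e$. Constants may depend on $b$, and $d$ is large. Let $N\ge d$ be an integer such that

$$R:=160\log N\le d/4,\qquad\text{and put}\qquad H=\frac{d-2}{2R}\ge1.$$

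With the field $\xi$ of Section 2.3, define $\Lambda(\mathbf x)=\exp(\|\mathbf x\|^2-R)$ and

$$V=\begin{cases}0,&\xi\le\Lambda,\\ \xi-\Lambda,&\Lambda<\xi\le2\Lambda,\\ \xi^2/(4\Lambda),&\xi>2\Lambda,\end{cases}\qquad U=\min(V,b).$$

By (2), the set $K=\{V>0\}=\{W+\|\cdot\|^2/2<R\}$ is open, bounded and convex. Put $I=\int e^{-\Lambda}=\mathbb E|K|$, and let $\rho$ be the law with density $e^{-\Lambda}/I$. Let $\zeta$ be the minimum of $b$ and a standard exponential variable.

**Lemma 7** *Almost surely, $V$ and $U$ are log-concave.*

**Proof** Write $y=\|\mathbf x\|^2-R$. The expression

$$\tfrac12(y+z)+\log\big(2\cosh\tfrac12(y-z)_+\big)$$

equals $\log(e^y+e^z)$ for $z\le y$, and $\log(2e^{(y+z)/2})$ for $z\ge y$. It is therefore at most $\log\xi(\mathbf x)$ exactly when $e^z\le V(\mathbf x)$. By (2), the hypograph of $\log V$ is

$$\Big\{(\mathbf x,z):W(\mathbf x)+\tfrac z2+\log\big(2\cosh\tfrac12(\|\mathbf x\|^2-R-z)_+\big)\le\tfrac R2\Big\}.$$

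This set is convex, because $s\mapsto\log\cosh(s_+/2)$ is convex and nondecreasing. Taking a minimum with a constant preserves log-concavity. ∎

**Lemma 8** *With probability at least $1-CN^{-2}$, we have $\big||K|/I-1\big|\le N^{-2}$. Moreover, there is a random pair $(X^\circ,U^\circ)$ with the following properties.*

*(i) Its law is within $Ce^{-H}$ in total variation of the product of $\rho$ and the law of $\zeta$.*

*(ii) Given $\Pi$, let $X_1,\dots,X_N$ be independent and uniform on $K$ (arbitrary if $K$ is empty). The unconditional law of $(X_i,U(X_i))_{i\le N}$ is within $C/N$ in total variation of that of $N$ independent copies of $(X^\circ,U^\circ)$.*

**Proof** *Radial estimates.* Under $\rho$, the variable $y=\|\mathbf x\|^2-R$ has density proportional to

$$(1+y/R)^{HR}\exp(-e^y)\le\exp(Hy-e^y),\qquad y>-R.$$

Integrating the left side over $[4\log b,\,4\log b+1]$ shows that the normalising constant is at least $cb^{2H}$. Integrating the right side then gives

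$$\rho(\Lambda<b)\le Ce^{-H},\qquad\rho(\|\mathbf x\|^2<R/2)\le Ce^{-d/4},\qquad\rho(\Lambda>d/16)\le Ce^{-d/32}.\tag{14}$$

For the last bound, note that $H\le d/(320\log d)$, so that $u^H\le e^{u/2}$ for $u\ge d/16$. As $d\ge640\log N$, the shell

$$\Sigma=\{\|\mathbf x\|^2\ge R/2,\ \Lambda\le d/16\}$$

satisfies $\rho(\Sigma^c)\le CN^{-20}$.

Since $V\ge\xi-\Lambda$, on $K$ we can write

$$U(\mathbf x)=\upsilon\big(\mathbf x,\min(\xi(\mathbf x)-\Lambda(\mathbf x),b)\big)$$

for a deterministic function $\upsilon$, with $\upsilon(\mathbf x,s)=s$ whenever $\Lambda(\mathbf x)\ge b$. Take $X^\circ\sim\rho$ independent of $\zeta$, and put $U^\circ=\upsilon(X^\circ,\zeta)$. The first bound of (14) proves (i).

*The volume.* Call two points of $\Sigma$ separated if the cosine of their angle is at most $\frac12$. Such points satisfy $\|\mathbf x-\mathbf x'\|^2\ge R/2$. By (1),

$$\nu\big(D(\mathbf x,\Lambda(\mathbf x)+b)\cap D(\mathbf x',\Lambda(\mathbf x')+b)\big)\le de^{-R/16}\le N^{-9}.\tag{15}$$

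The ratio of $\mathbb P(\mathbf x,\mathbf x'\in K)$ to $e^{-\Lambda(\mathbf x)-\Lambda(\mathbf x')}$ is the exponential of $\nu(D(\mathbf x,\Lambda(\mathbf x))\cap D(\mathbf x',\Lambda(\mathbf x')))$. It is at most $\exp(N^{-9})$ for separated points, and at most $e^{d/16}$ for any two points of $\Sigma$. By rotational invariance of $\rho$ and (F2),

$$\mathbb E|K\cap\Sigma|^2/I^2\le\exp(N^{-9})+e^{-d/16}.$$

Also $\mathbb E|K\cap\Sigma|/I=\rho(\Sigma)$ and $\mathbb E|K\setminus\Sigma|/I=\rho(\Sigma^c)$. Hence $\mathbb E\big||K|/I-1\big|\le CN^{-4}$. Markov's inequality proves the assertion about $|K|$. Denote that event by $\mathcal G$.

Call an $N$-tuple separated if its points lie in $\Sigma$ and are pairwise separated. Since $|K|\ge I/2$ on $\mathcal G$, the same estimates give

$$\mathbb P(\mathcal G,\ (X_i)\text{ not separated})\le2N\rho(\Sigma^c)+4N^2e^{-d/16}\le C/N.\tag{16}$$

*Decoupling.* Fix a separated tuple $(\mathbf x_i)$ and write $\Lambda_i=\Lambda(\mathbf x_i)$ and $D_i=D(\mathbf x_i,\Lambda_i+b)$. Let $O$ be the union of the pairwise intersections of the $D_i$. By (15),

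$$\nu(O)\le\sum_i\nu(D_i\cap O)\le\sum_{i\ne j}\nu(D_i\cap D_j)\le\omega:=N^{-7}.$$

Let $\mathcal V$ be the event that every $\mathbf x_i$ lies in $K$. It says that $\Pi$ avoids $\bigcup_iD(\mathbf x_i,\Lambda_i)$. Therefore

$$\mathbb P(\mathcal V)\le e^\omega\prod_ie^{-\Lambda_i},\qquad\mathbb P(\Pi\cap O\ne\emptyset\mid\mathcal V)\le\omega.$$

Both $U(\mathbf x_i)$ and the event $\mathbf x_i\in K$ are determined by $\Pi\cap D_i$. Given $\Pi\cap O=\emptyset$, these restrictions have the law of independent Poisson processes on the $D_i$, conditioned to avoid $O$. For independent processes, the conditioning event has probability at least $e^{-\omega}$.

Without that conditioning, independent processes give $\mathcal V$ probability $\prod_ie^{-\Lambda_i}$. Given $\mathcal V$, their truncated excesses are independent copies $\zeta_i$ of $\zeta$, by memorylessness. Thus, for every measurable set $\mathcal E$ of labelled tuples,

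$$\mathbb P\big(\mathcal V,\ (\mathbf x_i,U(\mathbf x_i))_i\in\mathcal E\big)\le e^\omega\prod_ie^{-\Lambda_i}\Big[\mathbb P\big((\mathbf x_i,\upsilon(\mathbf x_i,\zeta_i))_i\in\mathcal E\big)+\omega\Big].$$

On $\mathcal G$, the conditional density of $(X_i)$ is at most $(1-N^{-2})^{-N}I^{-N}\mathbb I_{\mathcal V}$. Integrating over separated tuples and using (16) gives

$$\mathbb P\big((X_i,U(X_i))_i\in\mathcal E\big)\le\mathbb P\big((X_i^\circ,U_i^\circ)_i\in\mathcal E\big)+C/N.$$

Since $\mathcal E$ is arbitrary, (ii) follows. ∎

**Proof of Theorem 4** *Choice of constants.* Choose $\alpha<\alpha'<\alpha''<\min(2\alpha,\frac12)$. For large $\lambda$, put $b=2\lambda$ and reweight the law of $\zeta$ in proportion to $\zeta^\lambda$.

As $\lambda\to\infty$, the total variation distance from this law to the gamma law of shape $\lambda+1$ tends to zero. By the central limit theorem, its $\alpha'$- and $\alpha''$-quantiles $v<v'$ are $\lambda+O(\sqrt\lambda)$ and differ by at least $c\sqrt\lambda$. Fix $\lambda$ so large that $b\ge e$, $v'<b$ and $(v/v')^\lambda\le\theta$.

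Take $N=nd$. For large $d$, the hypothesis of (8) implies $\log N\cdot\log(2k)\le2cd$. This is immediate if $n\ge d$, and follows from $k\le n$ otherwise. For small $c$ we then have

$$R\le d/4,\qquad H\ge\frac{\log(2k)}{1280c}.$$

So $ke^{-H}$ can be made arbitrarily small by the choice of $c$.

*The random model.* Let $p$ be proportional to $U^\lambda$, and let $Q=P(\,\cdot\mid U<v)$. By Lemma 7, $p$ is log-concave. Define functions from $[0,b]$ to $[0,1]$ by

$$\phi_0(s)=(s/b)^\lambda,\qquad\phi_1(s)=\phi_0(s)\mathbb I_{\{s<v\}},\qquad\phi_2(s)=\phi_0(s)\mathbb I_{\{s<v'\}}.$$

With probability at least $1-CN^{-1/2}$, each average $N^{-1}\sum_i\phi_l(U(X_i))$ is within $N^{-1/4}$ of both $|K|^{-1}\int_K\phi_l(U)$ and $\mathbb E\phi_l(U^\circ)$. This follows from Chebyshev's inequality and Lemma 8(ii). By Lemma 8(i), $\mathbb E\phi_l(U^\circ)$ is within $Ce^{-H}$ of $\mathbb E\phi_l(\zeta)$.

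The ratios $\mathbb E\phi_1(\zeta)/\mathbb E\phi_0(\zeta)$ and $\mathbb E\phi_2(\zeta)/\mathbb E\phi_0(\zeta)$ equal $\alpha'$ and $\alpha''$. For large $d$ and small $c$, with probability at least $1-CN^{-1/2}$, the set $K$ is therefore nonempty and

$$\alpha\le P(U<v)\le2\alpha,\qquad P(U<v')<\tfrac12.\tag{17}$$

On this event $\mu\ge(v')^\lambda/\int U^\lambda$, so $\tau=v^\lambda/\int U^\lambda\le\theta\mu$. Thus $Q$ is abnormal and satisfies (b).

To check (a), put $\Psi=W+\|\cdot\|^2/2-R$. Inside $K$ and near its boundary, $V=\Lambda(e^{-\Psi}-1)$. Along rays from a fixed interior point, the convex function $\Psi$ has left derivatives at the boundary that lie between two positive constants. Polar coordinates and dominated convergence give $|\{0<V<s\}|\sim c_\Pi s$ as $s\downarrow0$, with $c_\Pi>0$. Hence $P(U<s)\sim c_\Pi's^{\lambda+1}$, which is (a) with $c_2=1+1/\lambda$.

*Indistinguishability.* Generate the data by rejection sampling from uniform points $X_i$ of $K$. Accept points with probability $\phi_0(U(X_i))$ until $n$ training points are obtained. Then accept with probability $\phi_l(U(X_i))$ until $k$ further points are obtained. Given $\Pi$, the output has law $P^n\otimes P^k$ for $l=0$, and $P^n\otimes Q^k$ for $l=1$.

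Run the same procedure on independent copies of $(X^\circ,U^\circ)$. By Lemma 8(i), the acceptance probabilities are bounded below by a positive constant. The output has law $\rho_0^n\otimes\rho_l^k$, where $\rho_0$ and $\rho_1$ are both within $Ce^{-H}$ of $\rho$. By Markov's inequality, the procedure needs more than $N=nd$ proposals with probability at most $C/d$.

Lemma 8(ii) now shows that the two laws of the data, averaged over $\Pi$, are within $C/d+Cke^{-H}$ in total variation. Discarding the event on which (17) fails, every classifier has risk at least

$$1-Cd^{-1/2}-Cke^{-H}.$$

This exceeds $1-\delta$ for small $c$ and large $d$. ∎

### A.5 Proof of Corollary 6

**Proof** For the upper bound, let $P$ be uniform on the unknown body $K$. Take $H=\sqrt d\log d$ and a small fixed $\eta$. Estimate $1/|K|$ by

$$\hat\tau=\sup\{P_n(A)/|A|:A\in\mathcal A(H,\eta),\ P_n(A)\ge e^{-H}/2\}.$$

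By (4) and (F4), $\exp(C\sqrt d\log d)$ points give $\sup_A|P_n(A)-P(A)|\le\eta e^{-H}/4$ with probability at least $\frac23$. On this event, $P_n(A)$ has relative error at most $\eta$ for every admitted set.

Every set satisfies $P(A)/|A|\le1/|K|$. The set from Theorem 1 is admitted and satisfies $P(A)/|A|\ge(1-\eta)/|K|$. Hence $(1-\eta)^2\le\hat\tau|K|\le1+\eta$, which suffices for small $\eta$.

For the lower bound, use Appendix A.4 with $b\ge e$ such that $e^b>8\Gamma^2$, and with $N=nd$. If $n\le\exp(\sqrt d/40)$ and $d$ is large, then $\log N\le\sqrt d/20$. Thus $R\le d/4$ and $H\ge\sqrt d/32$, so that $ne^{-H}\to0$.

Compare the closure of the random set $K$ with the convex set $L=\{V\ge b\}$. Uniform points of $L$ are obtained from those of $K$ by accepting a point when $U=b$, and $\mathbb P(\zeta=b)=e^{-b}$. The rejection argument above shows that the averaged laws of $n$ points from $K$ and from $L$ are within $C/d+Cne^{-H}=o(1)$ in total variation.

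Lemma 8 and the argument leading to (17) give $|K|\ge I/2$ and $|L|\le4e^{-b}I$ with probability $1-o(1)$. These two deterministic bounds differ by a factor greater than $\Gamma^2$. An estimator accurate within a factor $\Gamma$ with probability $\frac23$ would therefore distinguish the two laws with advantage $\frac13-o(1)$, a contradiction. ∎
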